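\documentclass[runningheads]{llncs}
\usepackage[colorlinks=true]{hyperref}
\usepackage{amsmath,amsfonts,booktabs,thm-restate}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newcommand\coNP{\ensuremath{\mathsf{coNP}}}
\newcommand\NP{\ensuremath{\mathsf{NP}}}
\newcommand\Ptime{\ensuremath{\mathsf{P}}}
\newcommand\Ot{\widetilde{O}}

\title{Subcubic Simplification and the Hardness of Verifying Strong Uniquely Solvable Puzzles}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Subcubic Simplification and the Hardness of Verifying SUSPs}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Anderson and Le introduced \emph{simplifiable} strong uniquely solvable puzzles (SUSPs) to make the search for Cohn-Umans matrix multiplication algorithms tractable. Their test for a puzzle with $s$ rows and $k$ columns begins by examining all $s^3$ triples of rows. We ask whether this is necessary, and show that it is not. Simplifiability can be decided in time $O(ks^2+s^{(3+\omega)/2+\epsilon})$, where $\omega$ is the matrix multiplication exponent. For large puzzles, with $s\ge 1.5^k$, it can be decided in time $O(s^{2.36})$ without fast matrix multiplication. The previous bound was about $s^{5.5}$. Conversely, a truly subcubic test for puzzles of width $O(s)$ yields truly subcubic Boolean matrix multiplication, and deciding simplifiability is \Ptime-complete. We also prove that verifying general SUSPs is \coNP-complete, which answers a question of Anderson, Ji, and Xu. Both completeness results hold for puzzles with $s\ge c^k$, for any fixed $c$ below the SUSP capacity.
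\end{abstract}

\section{Introduction}
\label{sec:intro}

The exponent $\omega$ of matrix multiplication is the infimum of the numbers $\tau$ such that two $n$-by-$n$ matrices can be multiplied with $O(n^\tau)$ arithmetic operations. Strassen showed that $\omega<2.81$ \cite{str69}, and Coppersmith and Winograd that $\omega<2.376$ \cite{cw90}. Refinements of their method give $\omega<2.372$ \cite{dupont26}, and a recent preprint reaches $\omega\le 9/4$ by other means \cite{openai26} (see also \cite{pass26}).

The group-theoretic framework of Cohn and Umans \cite{cu03,cksu05} derives bounds on $\omega$ from finite combinatorial objects. An \emph{$(s,k)$-puzzle} is a set of $s$ words of length $k$ over $\{1,2,3\}$, and a large \emph{strong uniquely solvable puzzle (SUSP)} gives a fast algorithm. Anderson, Ji, and Xu began a computer search for large SUSPs \cite{ajx23}. They showed that $P$ is an SUSP exactly when a certain 3-uniform hypergraph $H_P$ has only one perfect matching, and they tested this in exponential time. Anderson and Le \cite{al23} then gave a polynomial-time procedure, \textsc{Simplify}, that discards edges of $H_P$ which no perfect matching can use. A puzzle is a \emph{simplifiable SUSP} if just one matching's worth of edges remains. Searching this class gave them larger puzzles and better bounds on $\omega$ than the earlier search had.

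Verification is the inner loop of such a search, and this work leaves three issues about its cost. (i) The bound proved for \textsc{Simplify} is $O(s^{5.5}/\sqrt{\log s})$, and Anderson and Le name the $\Omega(s^3)$ time needed just to construct $H_P$ as a main obstacle to progress. (ii) They run parts of \textsc{Simplify} on a GPU, and it is not known how far the procedure can be parallelized. (iii) The reason for restricting the search is that general SUSPs appear hard to verify, but both articles leave open whether that problem is \coNP-complete.

\subsection{Our Contributions}

Our main question is: \emph{Can a puzzle be simplified without looking at all of its triples of rows?} There are two reasons to doubt it. The hypergraph of a simplifiable SUSP can have $\Theta(s^3)$ edges, and simplification is adaptive, since each round of deletions determines the next. Nevertheless, the answer is yes.

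\begin{restatable}{theorem}{thmgeneral}
\label{thm:general}
Let $\epsilon>0$. A deterministic algorithm decides whether an $(s,k)$-puzzle is a simplifiable SUSP in time $O(ks^2+s^{(3+\omega)/2+\epsilon})$. If $k=O(s)$, a randomized algorithm with error probability $O(1/s)$ does so in time $O(s^{(3+\omega)/2+\epsilon})$.
\end{restatable}

The exponent $(3+\omega)/2$ is below $2.686$ by \cite{dupont26}, and at most $2.625$ by \cite{openai26}. The puzzles that matter in a search have exponentially many rows, and for them a more elementary algorithm is faster still.

\begin{restatable}{theorem}{thmlarge}
\label{thm:large}
A deterministic algorithm that does not use fast matrix multiplication decides whether an $(s,k)$-puzzle is a simplifiable SUSP in time $s^{3/2}\,2^{k/2}\,\mathrm{poly}(k)$. This is $O(s^{2.36})$ if $s\ge 1.5^k$, and $s^{9/4}\,\mathrm{polylog}(s)$ if $s\ge 2^{2k/3}$.
\end{restatable}

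The record puzzles of \cite{al23} satisfy $s\ge1.5^k$ at every width $5\le k\le 12$. For wide puzzles, the appearance of matrix multiplication in Theorem~\ref{thm:general} is explained by a reduction in the other direction.

\begin{restatable}{theorem}{thmtriangle}
\label{thm:triangle}
From a graph $G$ on $n$ vertices one can construct, in time $O(n^2)$, a $(3n+3,6n+8)$-puzzle that is a simplifiable SUSP if $G$ has no triangle, and is not an SUSP otherwise.
\end{restatable}

Vassilevska Williams and Williams showed, by a combinatorial reduction, that detecting triangles in time $O(n^{3-\delta})$ with $0<\delta\le1$ allows Boolean matrices to be multiplied in time $O(n^{3-\delta/3})$ \cite{vww18}. So any truly subcubic test of simplifiability for width $k\le 2s+2$ is itself a source of truly subcubic Boolean matrix multiplication. Our last theorem addresses issues (ii) and (iii).

\begin{restatable}{theorem}{thmcomplete}
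\label{thm:complete}
Deciding whether a puzzle is an SUSP is \coNP-complete. Deciding whether it is a simplifiable SUSP is \Ptime-complete under logspace reductions. Both statements remain true under either one of the following restrictions:
\begin{enumerate}
\item $k=O(\log s)$ and each column contains at most two symbols;
\item $s\ge c^k$, where $c>1$ is any constant less than the SUSP capacity.
\end{enumerate}
\end{restatable}

Thus no efficiently checkable system of short certificates covers all SUSPs unless $\NP=\coNP$, even among puzzles of nearly optimal growth rate. Similarly, simplifiability has no polylogarithmic-time parallel algorithm with polynomially many processors unless $\mathsf{NC}=\Ptime$.

\subsection{Related Work}

Part of the gap between Theorem~\ref{thm:general} and the bound of \cite{al23} is a matter of analysis. \textsc{Simplify} has only $O(s)$ productive rounds, so it can be implemented in $O(s^3)$ time once $H_P$ is known. Our contribution is to pass below $s^3$.

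The algorithm combines several known ideas. The relation between SUSPs and sunflowers is due to Alon, Shpilka, and Umans \cite{asu13}. We use it to view the edges of $H_P$ as monochromatic triangles in an edge-colored graph. Vassilevska, Williams, and Yuster find one monochromatic triangle in time $O(n^{(3+\omega)/2})$ \cite{vwy10}, and we obtain the same exponent for the whole adaptive process. Our doubling search for closed sets follows Chatterjee and Henzinger \cite{ch14} and Henzinger, Krinninger, and Loitzenbauer \cite{hkl15}. We also use Hopcroft's rule of charging a split to its smaller side \cite{hop71}, and the logarithmic method of Bentley and Saxe \cite{bs80}.

Puzzles with two symbols per column were characterized in \cite[Lemma 3.7]{cksu05}, and Lemma~\ref{lem:decomp} recasts that characterization in terms of triangle decompositions. Our gadget is adapted from Holyer's proof that triangle decomposition is \NP-complete \cite{hol81}, which Colbourn extended to tripartite graphs \cite{col84}. Given Lemma~\ref{lem:decomp}, the \coNP-hardness in Theorem~\ref{thm:complete} can also be deduced from the \NP-completeness of deciding whether a partial Latin square has a second completion \cite{ccs84}. This connection appears to have been overlooked. We give a direct reduction because we also need to follow its behavior under simplification.

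\subsection{Organization}

Section~\ref{sec:prelim} recalls SUSPs and simplification. Section~\ref{sec:fast} gives the two algorithms. Section~\ref{sec:triangle} reduces triangle detection to simplification. Section~\ref{sec:hard} proves the completeness results, and Section~\ref{sec:conclusion} lists open problems.

\section{Preliminaries}
\label{sec:prelim}

We write $[n]=\{1,\dots,n\}$ and read indices in $[3]$ cyclically. The notation $\Ot$ hides factors polylogarithmic in $s$. Running times refer to a word RAM, and $\omega$ is taken in characteristic zero. For fixed $\tau>\omega$ and $n=O(s)$, two $n$-by-$n$ matrices of $O(\log s)$-bit integers can then be multiplied in time $\Ot(n^\tau)$.

\subsection{SUSPs and 3D Matchings}

An \emph{$(s,k)$-puzzle} is a set $P\subseteq[3]^k$ of $s$ \emph{rows}. Each row $u$ has three \emph{pieces} $A_i(u)=\{j\in[k] : u_j=i\}$, for $i\in[3]$.

A \emph{3D graph} on $P$ is a set $H\subseteq P^3$ of \emph{edges}. A \emph{matching} is a set of edges in which every row occurs exactly once in each of the three positions. The \emph{trivial matching} is $\{(u,u,u): u\in P\}$. All of our 3D graphs, including subgraphs, contain it.

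\begin{definition}[SUSP]
The 3D graph $H_P$ consists of the triples $(u,v,w)$ such that no column lies in exactly two of $A_1(u)$, $A_2(v)$, $A_3(w)$. The puzzle $P$ is an \emph{SUSP} if the trivial matching is the only matching of $H_P$. It is a \emph{local SUSP} if $H_P$ has no other edges.
\end{definition}

This is equivalent to the original definition by \cite{ajx23}. The \emph{SUSP capacity} is the largest $C$ such that there are SUSPs of width $k$ and size $(C-o(1))^k$ for infinitely many $k$. Cohn et al.\ showed that $C\ge2^{2/3}$ and that local SUSPs achieve the same capacity \cite[Propositions 3.8 and 6.3]{cksu05}.

\subsection{Simplification}

For $i\in[3]$, the \emph{face} $F_i(H)$ is the directed graph on $P$ with an arc $(e_i,e_{i+1})$ for each edge $(e_1,e_2,e_3)\in H$. An arc \emph{crosses} a set $S\subseteq P$ if exactly one of its ends is in $S$.

\begin{definition}[Simplifiable SUSP \cite{al23}]
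Suppose that no arc of $F_i(H)$ leaves $S$, or that none enters $S$. The \emph{simplification step} induced by $S$ deletes the edges of $H$ whose arc in $F_i(H)$ crosses $S$. A puzzle $P$ is a \emph{simplifiable SUSP} if some sequence of steps reduces $H_P$ to the trivial matching.
\end{definition}

It is convenient to describe the outcome without reference to a sequence of steps. Call a 3D graph \emph{stable} if every arc of each face lies on a directed cycle of that face, where loops count as cycles.

\begin{lemma}
\label{lem:core}
Some sequence of simplification steps takes $H_P$ to a stable graph, and all such sequences end at the same graph. This graph contains every stable subgraph of $H_P$, and in particular every matching.
\end{lemma}

\begin{proof}
If an arc $(a,b)$ lies on no cycle, the set of rows reachable from $b$ induces a step that removes it. So we can make progress until the graph is stable. A cycle that crosses $S$ both enters and leaves $S$, so no step deletes an edge of a stable subgraph. Hence any stable graph that we reach contains all stable subgraphs of $H_P$, which makes it unique. Finally, the arcs of a matching form a permutation in each face, so its union with the trivial matching is stable. \qed
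\end{proof}

We call this graph the \emph{core} of $P$. Thus $P$ is a simplifiable SUSP iff its core is the trivial matching. The next lemma is our tool for showing that a core is trivial.

\begin{lemma}
\label{lem:peel}
Let $S\subseteq P$ and $i\in[3]$. Suppose that every core edge whose $i$-th entry is in $S$ lies in $S^3$. Then every core edge with any entry in $S$ lies in $S^3$.
\end{lemma}

\begin{proof}
In the core, no arc of $F_i$ leaves $S$ and no arc of $F_{i-1}$ enters $S$. By stability, no arc of either face crosses $S$. So if any entry of a core edge is in $S$, its $i$-th entry is too. \qed
\end{proof}

For example, take the rows $1^a2^{s-a}1^a3^{s-a}$ for $a\in[s]$. The triple $(a,b,c)$ is an edge iff $a\le b$ and $a\le c$, so there are about $s^3/3$ edges. Applying Lemma~\ref{lem:peel} with $i=1$ to $\{s\},\{s-1\},\dots$ in turn shows that this puzzle is simplifiable.

\section{Simplification Without the 3D Graph}
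\label{sec:fast}

We proceed in three stages. First, we compute the core by asking only $O(s^2\log s)$ questions about individual arcs. Second, we reduce these questions to a static counting problem. Third, we solve that problem in two ways using the structure of $H_P$.

\subsection{From Simplification to Face Queries}

Let $\Pi=(\Pi_1,\Pi_2,\Pi_3)$ be three partitions of $P$. Let $H(\Pi)$ consist of the edges $(e_1,e_2,e_3)\in H_P$ such that, for each $i$, the rows $e_i$ and $e_{i+1}$ lie in the same class of $\Pi_i$. Our algorithm stores $\Pi$ in place of $H(\Pi)$. A \emph{face query} asks whether a given pair of rows is an arc of $F_i(H(\Pi))$, for the current $\Pi$.

A \emph{splitter} is a nonempty proper subset $S$ of a class $K$ of some $\Pi_i$ such that no arc of $F_i(H(\Pi))$ leaves $S$, or none enters $S$. No arc of this face crosses $K$, so $K\setminus S$ is then a splitter as well. Replacing $K$ by $S$ and $K\setminus S$ performs exactly the simplification step induced by $S$.

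The subroutine $\textsc{Pass}(d)$ looks for a splitter while seeing at most $d$ arcs per row. It treats six directed graphs, namely the three faces and their reverses, and ignores loops. For each graph and each row $u$, it keeps a list of candidate out-neighbors. The list initially holds all other rows and persists between calls.

For each $u$, the subroutine walks along the list from the front, making one face query per candidate. It permanently deletes a candidate when the answer is no, and it stops after $d$ answers of yes. Deletion is safe because arcs never reappear. If the list runs out first, then $u$ is \emph{light} and all of its out-arcs are known. Next, the subroutine computes the strongly connected components of the graph formed by the out-arcs of the light rows. If some component consists of light rows, has no outgoing arc, and is not a whole class, then it is a splitter and is returned. If none of the six graphs has such a component, the pass \emph{fails}.

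\begin{algorithm}[t]
\caption{: \textsc{Refine}}
\label{alg:refine}
\begin{algorithmic}[1]
\Require{An $(s,k)$-puzzle $P$.}
\Ensure{Partitions $\Pi$ such that $H(\Pi)$ is the core of $P$.}
\State $\Pi_1,\Pi_2,\Pi_3\gets\{P\}$;\quad $d\gets1$
\Loop
\If{$\textsc{Pass}(d)$ returns a splitter $S$ of a class $K\in\Pi_i$}
\State Replace $K$ by $S$ and $K\setminus S$ in $\Pi_i$;\quad $d\gets1$
\ElsIf{$d\ge s$}
\State \Return $\Pi$
\Else
\State $d\gets2d$
\EndIf
\EndLoop
\end{algorithmic}
\end{algorithm}

\begin{lemma}
\label{lem:refine}
Algorithm~\ref{alg:refine} is correct, and $P$ is a simplifiable SUSP iff all of the returned classes are singletons. The algorithm makes $O(s^2\log s)$ face queries and uses $O(s^2\log s)$ additional time. The smaller sides of its splits have total size at most $3s\log_2 s$.
\end{lemma}

\begin{proof}
We first observe that $\textsc{Pass}(d)$ succeeds whenever there is a splitter $S$ with $|S|\le d$. In one of the six graphs no arc leaves $S$. Every row of $S$ is then light, and $S$ contains a strongly connected component with no outgoing arc.

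It follows that no splitter exists when the algorithm returns. Each class of $\Pi_i$ is then strongly connected in $F_i(H(\Pi))$, so $H(\Pi)$ is stable, and it is the core by Lemma~\ref{lem:core}. If all classes are singletons, the core is trivial. If the core is trivial, its faces contain only loops, so the strongly connected classes are singletons.

Each time a row is on the smaller side of a split, its class in that partition shrinks by at least half. This gives the bound $3s\log_2s$.

At most $6s^2$ queries are answered no, since each one deletes a list entry. Apart from these, $\textsc{Pass}(d)$ uses $O(sd)$ queries and time. Suppose that it returns $S$, and let $m=\min(|S|,|K\setminus S|)$. If $d>1$, then $\textsc{Pass}(d/2)$ has just failed on the same partitions, so $m>d/2$. This inequality also holds if $d=1$. Hence all passes since the previous split cost $O(sm)$ together. Summing over the splits gives $O(s^2\log s)$, and the passes after the last split add $O(s^2)$. \qed
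\end{proof}

\subsection{From Face Queries to Counting}

A \emph{counter} for a set $W\subseteq P$ is a data structure that, given any $u,v\in P$, returns the number of $w\in W$ with $(u,v,w)\in H_P$. A counter does not depend on $\Pi$. Counters for the other two positions are defined in the same way, and our constructions apply to them by symmetry.

\begin{lemma}
\label{lem:dynamic}
Let $p,q\ge1$. Suppose that, for every $W\subseteq P$ and each position, a counter can be built in time $p|W|$ and answers in time $q$. Then Algorithm~\ref{alg:refine} can be run in time $\Ot(sp+s^2q)$.
\end{lemma}

\begin{proof}
Give every class a name. When a class is split, the larger side keeps the name and the smaller side gets one that has never been used. By Lemma~\ref{lem:refine}, rows are renamed $O(s\log s)$ times in total.

By symmetry, consider queries to $F_1$. The \emph{cell} of a pair of names is the intersection of the class of $\Pi_2$ and the class of $\Pi_3$ that currently carry them. The pair $(u,v)$ is an arc iff $u$ and $v$ share a class of $\Pi_1$, and $(u,v,w)\in H_P$ for some $w$ in the cell given by the $\Pi_2$-class of $v$ and the $\Pi_3$-class of $u$.

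For each cell that has ever been nonempty, keep the set $W^+$ of rows that have entered it and the set $W^-$ of rows that have left it. The cells are stored in a balanced search tree. A row never returns to a cell, so the number of suitable $w$ in the cell is the number in $W^+$ minus the number in $W^-$. These sets only grow, and they receive $O(s\log s)$ insertions altogether.

Store each such set as a disjoint union of blocks whose sizes are distinct powers of two, with a counter for every block. An insertion creates a block of size one. Whenever two blocks have the same size, we merge them and build a new counter. An inserted row takes part in $O(\log s)$ builds, so all builds cost $\Ot(sp)$. A face query consults $O(\log s)$ counters, so all queries cost $\Ot(s^2q)$. \qed
\end{proof}

\subsection{Puzzles of Arbitrary Width}

So far $H_P$ could have been any 3D graph. What is special about it is that its edges are determined by data attached to \emph{pairs} of rows. Define three colorings of the ordered pairs by
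$$\chi_i(a,b)=A_i(a)\cap A_{i+1}(b),\qquad i\in[3].$$
No element lies in exactly two of three sets iff their three pairwise intersections coincide. Therefore
\begin{equation}
\label{eq:mono}
(u,v,w)\in H_P\iff \chi_1(u,v)=\chi_2(v,w)=\chi_3(w,u).
\end{equation}
We say that the colors are \emph{labeled} if each of these $3s^2$ sets has been given an $O(\log s)$-bit label, with two labels equal iff the sets are equal.

\begin{lemma}
\label{lem:counter}
Fix $\tau>\omega$, let $1\le t\le s$, and suppose that the colors are labeled. A counter for $W$ with query time $\Ot(t)$ can be built in time $\Ot(|W|\,s^\tau/t)$.
\end{lemma}

\begin{proof}
By sorting, form all nonempty lists
$$L(u,c)=\{w\in W:\chi_3(w,u)=c\},\qquad L'(v,c)=\{w\in W:\chi_2(v,w)=c\}.$$
Their total length is $2s|W|$, so this takes time $\Ot(s|W|)$, which is within the bound because $\tau\ge2$. By \eqref{eq:mono}, the answer to the query $(u,v)$ is $|L(u,c)\cap L'(v,c)|$ for $c=\chi_1(u,v)$. If either list has at most $t$ members, we test each of them using \eqref{eq:mono}.

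Call the other lists \emph{long}, and let $n_c$ be the number of long lists of color $c$. Then $n_c\le2s$ and $\sum_c n_c\le 2s|W|/t$. For each $c$ with $n_c>0$, let $M_c$ be the $n_c$-by-$|W|$ incidence matrix of these lists. We compute and store $M_cM_c^{\mathsf T}$, which contains the answer to every query whose two lists are long and have color $c$. Cutting $M_c$ into $O(s/n_c)$ square blocks, this takes time $\Ot(s\,n_c^{\tau-1})\le\Ot(n_c\,s^{\tau-1})$. The sum over $c$ is $\Ot(|W|\,s^\tau/t)$. \qed
\end{proof}

We can now prove our main theorem, restated below.

\thmgeneral*

\begin{proof}
Label the colors in time $O(ks^2)$ by inserting their characteristic vectors into a binary trie. Fix $\tau$ with $\omega<\tau<\min(3,\omega+\epsilon)$, and let $t=s^{(\tau-1)/2}$. By Lemmas~\ref{lem:refine}, \ref{lem:dynamic}, and~\ref{lem:counter}, simplifiability is then decided in time
$$\Ot(s^{\tau+1}/t+s^2t)=\Ot(s^{(3+\tau)/2}).$$

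If $k=O(s)$, we may instead give the columns independent uniform weights from $[s^5]$ and label each set by its total weight. The labels for $\chi_i$ are the entries of the product of an $s$-by-$k$ matrix and a $k$-by-$s$ matrix, so they take time $\Ot(s^\tau)$ to compute. Two different sets receive the same label with probability at most $s^{-5}$, and there are $O(s^4)$ pairs of sets. \qed
\end{proof}

\subsection{Large Puzzles}

When $k$ is a small multiple of $\log s$, a lookup table is a better counter.

\thmlarge*

\begin{proof}
If $s>2^k$, two rows have the same first piece. Exchanging them in the first position gives a nontrivial matching, so we reject. Otherwise, let $\ell=\lceil(k+\log_2s)/2\rceil\le k$.

A pair $(u,v)$ determines a pattern in $\{0,1,*\}^k$. It has a $1$ in the columns that lie in both $A_1(u)$ and $A_2(v)$, a $0$ in those that lie in exactly one, and a $*$ elsewhere. The triple $(u,v,w)$ is an edge iff the characteristic vector of $A_3(w)$ matches this pattern.

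To build a counter, take this vector for each $w\in W$, and form the $2^\ell$ patterns obtained by replacing some of its first $\ell$ entries by $*$. Store all of them, with multiplicities, in a trie. To answer a query, fill in the stars among the last $k-\ell$ entries of its pattern in every possible way, and add up the multiplicities of the results. Each matching $w$ is counted exactly once.

Lemma~\ref{lem:dynamic} applies with $p=O(k2^\ell)$ and $q=O(k2^{k-\ell})$, and both $sp$ and $s^2q$ are $O(k\,s^{3/2}2^{k/2})$. Finally, $2^{k/2}\le s^{0.855}$ if $s\ge1.5^k$, and $2^{k/2}\le s^{3/4}$ if $s\ge2^{2k/3}$. \qed
\end{proof}

\section{Simplification Detects Triangles}
\label{sec:triangle}

It is easy to make the triangles of a graph appear as edges of $H_P$. The work lies in making any one such edge extend to a matching, while everything simplifies when there is none. Three extra rows and eight extra columns suffice.

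\thmtriangle*

\begin{proof}
Let $V_1,V_2,V_3$ be copies of the vertex set of $G$, with adjacency between copies inherited from $G$. The puzzle has a row for each of these $3n$ vertices, and three \emph{helper} rows $h_1,h_2,h_3$. Its first eight columns are the following \emph{control columns}.
\begin{center}
\setlength{\tabcolsep}{6pt}
\begin{tabular}{lcccccccc}
\toprule
Column & 1&2&3&4&5&6&7&8\\
\midrule
Rows in $V_1$ & 1&1&1&1&1&1&1&1\\
Rows in $V_2$ & 2&2&1&3&2&2&2&2\\
Rows in $V_3$ & 3&3&2&1&3&3&3&3\\
$h_1$ & 2&3&1&1&1&3&1&2\\
$h_2$ & 2&3&1&1&2&2&1&3\\
$h_3$ & 2&3&1&1&1&3&3&1\\
\bottomrule
\end{tabular}
\end{center}
For each $i\in[3]$, $a\in V_i$, and $t\in\{i+1,i+2\}$, there is also a \emph{data column} $(a,t)$, filled in as follows.
\begin{itemize}
\item Row $a$ has symbol $i$, and the other rows of $V_i$ have symbol $t$.
\item A row of $V_{i+1}$ has symbol $i$ if it is adjacent to $a$, and $i+1$ otherwise.
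\item The rows of $V_{i+2}$ have symbol $i$.
\item The helpers $h_1,h_2,h_3$ have symbols $2,3,1$, respectively.
\end{itemize}

Consider $(a_1,a_2,a_3)\in V_1\times V_2\times V_3$. No control column excludes it from $H_P$. A data column $(a,t)$ with $a\in V_i$ excludes it iff $a=a_i$ and $a_i$ is not adjacent to $a_{i+1}$. So this triple is an edge iff it is a triangle of $G$.

Suppose that $(a_1,a_2,a_3)$ is a triangle. Inspection of the table, and of the helpers' symbols in the data columns, shows that
$$(h_1,a_1,a_1),\quad(a_2,h_2,a_2),\quad(a_3,a_3,h_3),\quad(h_3,h_1,h_2),\quad(h_2,h_3,h_1)$$
are also edges. Together with $(a_1,a_2,a_3)$, they use each of six rows once in each position. Adding $(u,u,u)$ for all other rows gives a nontrivial matching, so $P$ is not an SUSP.

Now suppose that $G$ has no triangle, and let $(x,y,z)$ be a core edge. We apply Lemma~\ref{lem:peel} five times. After each application, the rows just treated share no core edge with the remaining rows and can be ignored.
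\begin{enumerate}
\item Let $x\in V_1$. In every control column, $y$ has a 2 iff $z$ has a 3. Columns 3 and 4 give $y\notin V_3$ and $z\notin V_2$. If $y\notin V_1$, then column 1 gives $z\in V_3$, and column 2 gives $y\in V_2$, which produces a triangle. So $y\in V_1$, and column 2 gives $z\in V_1$.
\item Let $y\in V_2$. Column 2 gives $z\in V_2$, and then column 4 gives $x\in V_2$.
\item Let $z\in V_3$. Column 1 gives $y\in V_3$, and then column 3 gives $x\in V_3$.
\item Let $y=h_2$. Column 5 gives $x=h_2$, and column 6 gives $z=h_2$.
\item Let $z=h_3$. Column 7 gives $x=h_3$, and then column 8 gives $y=h_3$.
\end{enumerate}
Only $h_1$ remains, so any core edge outside the trivial matching lies in some $V_i^3$. Let $a$ be its $i$-th entry. On $V_i$, the column $(a,t)$ contains only the symbols $i$ and $t$, so it forces the $t$-th entry to be $a$. This holds for both values of $t$, so the edge is $(a,a,a)$. Hence the core is trivial. \qed
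\end{proof}

\section{Hardness of Verification}
\label{sec:hard}

Both parts of Theorem~\ref{thm:complete} come from one chain of reductions, which passes from formulas to exact covers, then to triangle decompositions, and then to puzzles. We describe it starting from the last link.

\subsection{From Triangle Decompositions to Puzzles}

A \emph{triangle decomposition} of a graph is a set of triangles that partitions its edges. Let $G$ be a tripartite graph with parts $X_1,X_2,X_3$ and no isolated vertices, and let $D$ be a triangle decomposition of $G$. Write $x_i(u)$ for the vertex of $u\in D$ that lies in $X_i$.

Give the vertices of $X_i$ distinct words of length $\lceil\log_2|V(G)|\rceil$ over the alphabet $\{i,i+1\}$. The puzzle $P(G,D)$ has one row for each $u\in D$, formed by concatenating the words of $x_1(u)$, $x_2(u)$, and $x_3(u)$. It has size $s=|D|$, width $O(\log s)$, and at most two symbols in each column.

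\begin{lemma}
\label{lem:decomp}
Let $P=P(G,D)$, and let $H^\circ$ consist of the triples $(e_1,e_2,e_3)$ with $x_i(e_i)=x_i(e_{i+1})$ for all $i\in[3]$. Then $H^\circ$ is a subgraph of $H_P$ that contains the core. Its edges are in bijection with the triangles of $G$, and this bijection identifies the matchings of $H_P$ with the triangle decompositions of $G$.
\end{lemma}

\begin{proof}
Consider the $i$-th block of columns. The symbol $i+2$ does not occur there. So the block permits a triple $(e_1,e_2,e_3)$ iff, within the block, $A_i(e_i)\subseteq A_i(e_{i+1})$. In particular, $H^\circ\subseteq H_P$. Around a cycle of $F_i$ these containments must all be equalities, so the core lies in $H^\circ$.

Map $(u,v,w)\in H^\circ$ to $\{x_1(u),x_2(v),x_3(w)\}$. This is a triangle of $G$, whose sides are the $X_3X_1$-side of $u$, the $X_1X_2$-side of $v$, and the $X_2X_3$-side of $w$. Conversely, the sides of any triangle of $G$ lie in unique members $u,v,w$ of $D$, and these form a triple in $H^\circ$. So the map is a bijection, and using a row in a given position corresponds to using a particular edge of $G$. Hence the matchings of $H^\circ$ are the triangle decompositions. By Lemma~\ref{lem:core}, $H_P$ has no other matchings. \qed
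\end{proof}

Call a triangle of $G$ \emph{active} if it corresponds to a core edge. The members of $D$ are active, and $P$ is simplifiable iff no other triangle is. Applied to a single row, Lemma~\ref{lem:peel} becomes the following rule.

\begin{corollary}
\label{cor:force}
If some side of $T\in D$ lies in no other active triangle, then no side of $T$ lies in another active triangle.
\end{corollary}

\subsection{From Exact Covers to Triangle Decompositions}

An instance of \emph{exact cover} is a set of \emph{items} and a list of nonempty sets of items, called \emph{options}. A solution is a collection of options that partitions the items.

We build a gadget for an option with $r$ items. Start with the triangular grid on the torus $\mathbb{Z}_{6r}\times\mathbb{Z}_6$, in which two vertices are adjacent if they differ by $\pm(1,0)$, $\pm(0,1)$, or $\pm(1,1)$. It is tripartite, with parts given by the sum of the coordinates modulo 3. Its only triangles are the \emph{black} ones $a+\{(0,0),(1,0),(1,1)\}$ and the \emph{white} ones $a+\{(0,0),(0,1),(1,1)\}$. Every edge lies in one triangle of each color.

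For each $a=(6j,0)$ with $0\le j<r$, delete the three sides of the white triangle $a+\{(1,0),(1,1),(2,1)\}$. This destroys that triangle and its three black neighbors. The resulting hole is bounded by the induced 6-cycle
$$a,\quad a+(1,0),\quad a+(2,0),\quad a+(2,1),\quad a+(2,2),\quad a+(1,1),$$
which we call a \emph{port}. Vertices and edges that are not on a port are \emph{private}. The gadget has the following properties.
\begin{enumerate}
\item[(G1)] Distinct ports are disjoint, and no edge joins them.
\item[(G2)] A private edge lies in one black and one white triangle. A port edge lies in just one triangle, which is white and has a private side.
\item[(G3)] Any two triangles are joined by a sequence of triangles in which consecutive ones share a private edge.
\end{enumerate}
For (G3), note that the triangles touching a port form a ring in which consecutive ones share a private edge. A sequence of adjacent triangles in the full grid can therefore be rerouted around each hole.

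Given an instance, take a gadget for each option and assign its ports to the option's items. For each item, identify all of its ports with a single 6-cycle, matching vertices in the order displayed above. This respects the three parts. Call the resulting graph $G$. Its size is linear in the total size of the options.

\begin{lemma}
\label{lem:cover}
Suppose that every item lies in some option. The triangle decompositions of $G$ are in bijection with the solutions of the instance. A solution corresponds to the white triangles of its options together with the black triangles of all other options.
\end{lemma}

\begin{proof}
By (G1), the port vertices induce a disjoint union of 6-cycles in $G$. So every triangle of $G$ has a private vertex, and it is a triangle of that vertex's gadget. A decomposition must use exactly one of the two triangles on each private edge. By (G2) and (G3), this holds iff in every gadget it uses precisely the white triangles or precisely the black ones. The first choice covers each port edge of the gadget once, and the second covers none. So every port edge is covered exactly once iff the options whose gadgets use white partition the items. \qed
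\end{proof}

Now fix a solution $\mathcal{S}$. Let $D$ be the corresponding decomposition, and consider $P(G,D)$. Call an option \emph{settled} if its gadget has no active triangle outside $D$. The puzzle is simplifiable iff all options are settled. The next lemma says that simplification can carry out unit propagation.

\begin{lemma}
\label{lem:propagate}
Let $O\in\mathcal{S}$.
\begin{enumerate}
\item[(a)] If $O$ is settled, then so is every option that shares an item with it.
\item[(b)] If $O$ has an item such that all other options containing that item are settled, then $O$ is settled.
\end{enumerate}
\end{lemma}

\begin{proof}
We first claim that an option is settled as soon as one triangle of its gadget is inactive. Across a private side of an inactive triangle lies a member $T$ of $D$, and $T$ is the only active triangle on that side. By Corollary~\ref{cor:force}, every other triangle that shares a side with $T$ is inactive. By (G3), this spreads through the whole gadget.

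Now let $e$ be an edge on the port of an item of $O$. Let $T\in D$ be the white triangle on $e$ in the gadget of $O$, and let $T'$ be the black triangle across a private side of $T$. The other triangles on $e$ are white and lie outside $D$, and there is one for each other option containing the item.

In (a), $T'$ is inactive. By Corollary~\ref{cor:force}, the other triangles on $e$ are inactive, so their options are settled by the claim. In (b), take $e$ on the port of the given item. The other triangles on $e$ are inactive, so $T'$ is inactive by Corollary~\ref{cor:force}, and $O$ is settled by the claim. \qed
\end{proof}

\subsection{From Formulas to Exact Covers}

\begin{lemma}
\label{lem:formula}
Let $\varphi$ be a CNF formula with at most four literals per clause that is satisfied by the all-false assignment. One can construct in logarithmic space a puzzle $P_\varphi$, of the form $P(G,D)$, with the following properties.
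\begin{enumerate}
\item[(a)] $P_\varphi$ is an SUSP iff $\varphi$ has no other satisfying assignment.
\item[(b)] Suppose that every clause has the form $\neg x\vee y_1\vee\dots\vee y_r$, where $r\ge0$ and $x,y_1,\dots,y_r$ are distinct variables. Repeatedly mark $x$ whenever $y_1,\dots,y_r$ are all marked in such a clause. If every variable is eventually marked, then $P_\varphi$ is a simplifiable SUSP.
\end{enumerate}
\end{lemma}

\begin{proof}
Create an item for each variable $x$, each clause $c$, and each pair $(c,\lambda)$ where $\lambda$ is a literal of $c$. There are two kinds of options.
\begin{itemize}
\item For $b\in\{0,1\}$, the option $O_{x,b}$ contains $x$ and all $(c,\lambda)$ such that setting $x=b$ makes $\lambda$ false.
\item For a nonempty set $L$ of literals of $c$, the option $O_{c,L}$ contains $c$ and all $(c,\lambda)$ with $\lambda\in L$.
\end{itemize}
A solution chooses a value for each variable. For each clause, it must then take $L$ to be the set of true literals, which has to be nonempty. So the solutions are in bijection with the satisfying assignments. Let $\mathcal{S}$ be the solution for the all-false assignment, and let $P_\varphi$ be the resulting puzzle. Every vertex and triangle of $G$ is described by a constant number of indices, so the construction takes logarithmic space. Part (a) follows from Lemmas~\ref{lem:decomp} and~\ref{lem:cover}.

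For (b), say that $x$ is \emph{fixed} if $O_{x,0}$ and $O_{x,1}$ are settled. Consider a clause $c=\neg x\vee y_1\vee\dots\vee y_r$ in which every $y_j$ is fixed. We apply Lemma~\ref{lem:propagate} four times.
\begin{enumerate}
\item The option $O_{y_j,0}\in\mathcal{S}$ contains $(c,y_j)$, so every $O_{c,L}$ with $y_j\in L$ is settled.
\item The only remaining option containing $c$ is $O_{c,\{\neg x\}}\in\mathcal{S}$, so it is settled.
\item This option shares $(c,\neg x)$ with $O_{x,1}$, so $O_{x,1}$ is settled.
\item The only other option containing $x$ is $O_{x,0}\in\mathcal{S}$, so it is settled.
\end{enumerate}
Thus $x$ is fixed, and by induction every marked variable is fixed. Once all variables are fixed, the first two steps settle the options of every clause. \qed
\end{proof}

\thmcomplete*

\begin{proof}
A nontrivial matching certifies that a puzzle is not an SUSP, so the first problem is in \coNP. The second is in \Ptime\ by \cite{al23}. The puzzles $P_\varphi$ satisfy the first restriction, and we prove hardness for them.

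Let $\psi$ be a 3-CNF formula and let $z$ be a new variable. Let $\varphi$ have the clause $\neg z\vee c$ for each clause $c$ of $\psi$, and the clause $z\vee\neg x$ for each variable $x$ of $\psi$. With $z=0$, only the all-false assignment satisfies $\varphi$. With $z=1$, the formula reduces to $\psi$. By Lemma~\ref{lem:formula}(a), $P_\varphi$ is an SUSP iff $\psi$ is unsatisfiable.

For \Ptime-hardness we reduce from the evaluation of monotone circuits of fan-in two \cite{gol77}. Take a variable $x_g$ for each input or gate $g$, let $o$ be the output, and let $\varphi$ have the following clauses:
\begin{itemize}
\item $\neg x_g$, if $g$ is an input with value 1;
\item $\neg x_g\vee x_a\vee x_b$, if $g=a\wedge b$;
\item $\neg x_g\vee x_a$ and $\neg x_g\vee x_b$, if $g=a\vee b$;
\item $\neg x_g\vee x_o$, for every $g\ne o$.
\end{itemize}
If the output is 0, make $x_g$ true exactly when $g$ evaluates to 0. This is a second satisfying assignment, so $P_\varphi$ is not an SUSP. If the output is 1, the first three kinds of clauses mark $x_g$ for every $g$ of value 1, including $o$. The last kind then marks all variables, so $P_\varphi$ is simplifiable by Lemma~\ref{lem:formula}(b).

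It remains to treat the second restriction. Since local SUSPs achieve the capacity, there is a fixed local SUSP $Q$, of some width $k_0$, with $|Q|>c^{k_0}$. Let $P_\varphi$ be an $(s,k)$-puzzle, and choose $m=O(k)$ with $|Q|^m\ge c^{k+k_0m}$. The product $P_\varphi\times Q^m$, whose rows are concatenations of rows of the factors, has width $k+k_0m$ and so satisfies the restriction. Because $k=O(\log s)$, it has polynomial size and can be written in logarithmic space. A triple of its rows is an edge iff it is an edge in every factor. As $Q$ is local, the 3D graph of the product is a disjoint union of copies of $H_{P_\varphi}$. So the product is an SUSP, or a simplifiable SUSP, exactly when $P_\varphi$ is. \qed
\end{proof}

\section{Conclusions}
\label{sec:conclusion}

The 3D graph of a puzzle is described by a coloring of the pairs of rows, and its simplification is described by three partitions of the rows. Working with these descriptions, we decide simplifiability without constructing the graph. In the other direction, simplification is as hard as triangle detection and is \Ptime-complete, while general SUSP verification is \coNP-complete. The reductions from triangle detection and circuit evaluation produce puzzles that are either simplifiable or not SUSPs at all. They therefore apply to every class of puzzles between the simplifiable SUSPs and the SUSPs.

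Several problems remain. Triangles can be detected in time $O(n^{\omega+\epsilon})$, so there is a gap between Theorems~\ref{thm:general} and~\ref{thm:triangle}. Can simplifiability be decided in time $O(ks^2+s^{\omega+\epsilon})$? The puzzles of Theorem~\ref{thm:triangle} are wide, and we know of no obstacle to a nearly quadratic algorithm when $s\ge2^{2k/3}$. Finally, our bounds are asymptotic and we have not implemented the algorithms. The one in Theorem~\ref{thm:large} needs only lists and tries, and it would be interesting to see whether it extends the range of widths that can be searched.

\end{document}
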